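\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\ve}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\steer}{\rightsquigarrow}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Simultaneous multiplicative controllability]{Simultaneous approximate controllability for a class of nonlinear degenerate parabolic equations:\\ a braid criterion, with application to climate science}
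\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what a single multiplicative control can do to several initial states of a semilinear reaction-diffusion equation at once. The control acts on the whole domain, its size is not prescribed, and the time may be large. The nonlinearity is autonomous, $C^1$ in the state, one-sided Lipschitz, vanishes at zero and has a tipping point; examples are the bistable cubic on nonnegative states and energy balance models of Sellers type. On an interval, with a diffusion that may degenerate arbitrarily at the endpoints, we prove that a finite family of states can be approximately steered to another if and only if the braid formed by the graphs of the targets is a simplification of the initial braid. This condition is strictly stronger than Sturm's condition on pairs of solutions. In dimension at least two only the comparison principle remains: the solution maps approximate, uniformly on compact sets, every continuous order-preserving map that fixes zero. For polynomial nonlinearities and nonnegative states the tipping condition is also necessary for these conclusions.
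\end{abstract}

\maketitle

\section{Introduction}

Let $a\in C([-1,1])\cap C^1(-1,1)$ be positive in $(-1,1)$ and possibly zero at $\pm1$. This paper is about the equation
$$u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,u),\qquad (x,t)\in(-1,1)\times(0,T),$$
and its analogue in higher dimension. The coefficient $\alpha$ is the control. The choice $a(x)=1-x^2$ gives the diffusion of the zonally averaged Budyko--Sellers climate model.

Floridia \cite{F20} proved that any nonzero nonnegative state can be steered close to any nonnegative target. The control depends on the initial state, which must therefore be known. In climate science one knows instead an ensemble of possible states, and one intervention acts on all of them. So the object to be controlled is the whole solution map $u(\cdot,0)\mapsto u(\cdot,T)$.

For one state, the obstructions to multiplicative controllability come from the maximum principle and from Sturm's theorem on sign changes \cite{F20,CFK,FNT}. We determine all the obstructions to approximate controllability in large time, for any number of states, when $f$ has a tipping point. On an interval the answer is given by positive braids. On a surface it is given by the comparison principle alone.

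\subsection{Problem formulation}

We study the problem
\begin{equation}\label{P}
\begin{cases}
u_t-\dv(a\nabla u)=\alpha(x,t)u+f(x,u)&\text{in }Q_T:=\Omega\times(0,T),\\
u(\cdot,0)=u_{\rm in}\in X,
\end{cases}
\end{equation}
with $\alpha\in L^\infty(Q_T)$, in either of two settings.
\begin{enumerate}
\item[(Deg)] $\Omega=(-1,1)$ and $a$ is as above. If $1/a\notin L^1(-1,1)$, the boundary conditions are $au_x=0$ at $\pm1$. If $1/a\in L^1(-1,1)$, they are $\pm au_x+\kappa_\pm u=0$ at $\pm1$, where $\kappa_\pm\in[0,\infty]$ and $\infty$ stands for the Dirichlet condition.
\item[(Mult)] $\Omega$ is connected, has dimension $d\ge2$, and is either a smooth compact Riemannian manifold without boundary, or a bounded open subset of $\R^d$ with Dirichlet or Neumann conditions. The coefficient $a\in C^1(\overline\Omega)$ is positive on $\overline\Omega$.
\end{enumerate}
We treat nonnegative and sign-changing states together. Let $\I=[0,\infty)$ or $\I=\R$, and let
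$$X=\{u\in L^2(\Omega):u(x)\in\I\text{ a.e.}\}.$$
The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$. The assumptions on $f$ are the following.
\begin{enumerate}
\item[(SL)] $f$ and $f_u$ are continuous on $\overline\Omega\times\I$, $f(x,0)=0$, and $f_u\le\nu$ for some constant $\nu\ge0$.
\item[(Tip)] There is $x_+\in\Omega$ such that $s\mapsto f(x_+,s)/s$ attains its maximum over $\I\setminus\{0\}$, and the maximum points form a compact subset of $(0,\infty)$. If $\I=\R$, there is also $x_-\in\Omega$ with the same property for $(-\infty,0)$.
\end{enumerate}
If $\gamma$ is the maximum at $x_+$, the positive equilibria of $\dot s=\alpha s+f(x_+,s)$ disappear when the constant $\alpha$ drops below $-\gamma$. This is the tipping point. For $\I=[0,\infty)$, (Tip) holds for $f(u)=u(1-u)(u-\theta)$ with $0<\theta<1$. For $\I=\R$ it forces $f$ to depend on $x$, as it does in the climate models of Section \ref{climate}.

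As in \cite{F20}, a control is \emph{piecewise static} if $[0,T]$ splits into finitely many intervals on each of which it does not depend on $t$. We write $\Phi^T_\alpha u_{\rm in}$ for the solution of \eqref{P} at time $T$ (see Section \ref{Wp}). Maps act on a family $\bu=(u_1,\dots,u_N)\in X^N$ componentwise.

\begin{definition}\label{def:steer}
A family $\bu\in X^N$ \emph{can be steered} to $\bv\in X^N$, in symbols $\bu\steer\bv$, if for every $\ve>0$ there are $T>0$ and one piecewise static control $\alpha\in L^\infty(Q_T)$ such that
$$\|\Phi_\alpha^Tu_i-v_i\|<\ve,\qquad i=1,\dots,N.$$
\end{definition}

Zero is a solution for every control, so we always add it to the family. By convention $u_0=v_0=0$, and $z_0=0$ for $z\in\R^N$.

\subsection{Main results}

We start with the setting (Deg). We record how the ranking of $u_0(x),\dots,u_N(x)$ changes as $x$ moves from left to right. For $z\in\R^N$ let
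$$\ord z=\{(i,j)\in\{0,\dots,N\}^2:\ z_i>z_j\}.$$
Sets of this form are called \emph{letters}, and a \emph{word} is a nonempty finite sequence of letters. For $E,E'\subset\R$ we write $E<E'$ if every point of $E$ is smaller than every point of $E'$.

\begin{definition}\label{def:order}
For words $w,w'$ we write $w'\preceq w$ if $w'$ is obtained from $w$ by finitely many of the following operations:
\begin{enumerate}
\item[(W1)] replace a letter $F$ by $F,F$;
\item[(W2)] replace two consecutive letters $F,F'$ by one letter contained in $F\cup F'$.
\end{enumerate}
A word $(F_1,\dots,F_n)$ \emph{occurs} in $\bu\in L^2(-1,1)^N$ if there are sets $E_1<\dots<E_n$ of positive measure with $\ord\bu(x)=F_k$ on $E_k$. We write $\bv\preceq\bu$ if every word $w'$ occurring in $\bv$ satisfies $w'\preceq w$ for some word $w$ occurring in $\bu$.
\end{definition}

Both relations $\preceq$ are transitive. The operations allow one to delete a letter, to replace a letter by a smaller one, and to insert between $F$ and $F'$ a letter contained in $F\cup F'$.

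The first statement is the constraint obeyed by every control. It is a version, for degenerate equations and $L^2$ data, of the braid comparison principle of \cite{GVV,GV}.

\begin{proposition}\label{prop:nec}
Assume {\rm(Deg)} and {\rm(SL)}. Then $\Phi^T_\alpha\bu\preceq\bu$ for all $\bu\in X^N$, $T>0$ and $\alpha\in L^\infty(Q_T)$.
\end{proposition}

Our main result is that there is no other constraint.

\begin{theorem}\label{T1}
Assume {\rm(Deg)}, {\rm(SL)} and {\rm(Tip)}. Let $N\ge1$ and $\bu,\bv\in X^N$. Then $\bu$ can be steered to $\bv$ if and only if $\bv\preceq\bu$.
\end{theorem}

For families in general position the criterion is a finite computation with braids. Call $\bu$ \emph{generic} if the $u_i$ are continuous in $(-1,1)$, the values $u_0(x),\dots,u_N(x)$ are distinct except at finitely many points, and at each of these points exactly one pair coincides and its difference changes sign. The $N+1$ graphs are the strands of the \emph{diagram} of $\bu$. It consists of the ranking of the strands near $x=-1$ and of the positive braid word $\sigma_{k_1}\cdots\sigma_{k_m}$ that lists the crossings from left to right. Here $\sigma_k$ exchanges the $k$-th and $(k+1)$-th lowest strands.

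\begin{corollary}\label{cor:braid}
Assume {\rm(Deg)}, {\rm(SL)} and {\rm(Tip)}, and let $\bu,\bv\in X^N$ be generic. Then $\bu$ can be steered to $\bv$ if and only if the diagram of $\bv$ is obtained from that of $\bu$ by finitely many of the following moves:
\begin{enumerate}
\item[(B1)] a braid relation, $\sigma_k\sigma_{k+1}\sigma_k=\sigma_{k+1}\sigma_k\sigma_{k+1}$, or $\sigma_k\sigma_l=\sigma_l\sigma_k$ with $|k-l|\ge2$;
\item[(B2)] deletion of a factor $\sigma_k\sigma_k$;
\item[(B3)] deletion of the last crossing, or of the first one, in which case the ranking that follows it becomes the initial ranking.
\end{enumerate}
\end{corollary}

No move lengthens the diagram, so the condition can be decided in finitely many steps. In higher dimension the braid constraint disappears.

\begin{theorem}\label{T2}
Assume {\rm(Mult)}, {\rm(SL)} and {\rm(Tip)}. Let $N\ge1$ and $\bu,\bv\in X^N$. Then $\bu$ can be steered to $\bv$ if and only if, for all $i,j\in\{0,\dots,N\}$,
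\begin{equation}\label{ordercond}
u_i\le u_j\ \text{a.e.}\quad\Longrightarrow\quad v_i\le v_j\ \text{a.e.}
\end{equation}
\end{theorem}

For instance, any number of nonzero nonnegative states, no two of which are ordered, can be sent close to arbitrary nonnegative targets by one control.

The two theorems extend to infinite ensembles. Call a continuous map $\Psi:X\to X$ \emph{attainable} if for every compact set $\mathcal K\subset X$ and every $\ve>0$ there are $T>0$ and a piecewise static $\alpha$ with $\sup_{u\in\mathcal K}\|\Phi^T_\alpha u-\Psi u\|<\ve$.

\begin{theorem}\label{T3}
Assume {\rm(SL)} and {\rm(Tip)}, and let $\Psi:X\to X$ be continuous.
\begin{enumerate}
\item[(a)] Under {\rm(Deg)}, $\Psi$ is attainable if and only if $\Psi\bu\preceq\bu$ for all $N$ and all $\bu\in X^N$.
\item[(b)] Under {\rm(Mult)}, $\Psi$ is attainable if and only if it preserves order and $\Psi(0)=0$.
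\end{enumerate}
\end{theorem}

Part (b) is a converse to the comparison principle. One fixed scalar equation, in which only the linear reaction coefficient is free, reproduces every continuous monotone map that fixes zero.

One might expect the condition $\bv\preceq\bu$ to reduce to Sturm's condition on the sign changes of the differences $u_i-u_j$. It does not, even for constant targets.

\begin{proposition}\label{prop:five}
Assume {\rm(Deg)} and {\rm(SL)}. There are positive step functions $u_1,\dots,u_5$, no two of which are ordered, such that for every $T>0$ and every $\alpha\in L^\infty(Q_T)$
$$\min_{i=1,2}\Phi^T_\alpha u_i\le\max_{j=3,4,5}\Phi^T_\alpha u_j\qquad\text{a.e. in }(-1,1).$$
\end{proposition}

These states cannot be steered to the constants $(1,1,0,0,0)$, although each nonzero difference $v_i-v_j$ then has a constant sign, which $u_i-u_j$ also takes. Finally, the tipping point and the large time are both needed.

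\begin{proposition}\label{prop:sharp}
Assume {\rm(Deg)} or {\rm(Mult)}. Let $\I=[0,\infty)$, and let $f=f(u)$ be a polynomial satisfying {\rm(SL)}.
\begin{enumerate}
\item[(a)] {\rm(Tip)} holds if and only if $f$ is not linear and $f(s)\ge f'(0)s$ for some $s>0$.
\item[(b)] If {\rm(Tip)} fails, the conclusion of Theorem \ref{T1}, respectively Theorem \ref{T2}, fails for $N=2$.
\item[(c)] If {\rm(Tip)} holds, there is $c>0$ such that, for small $\ve$, bringing the constants $(1,2)$ within $\ve$ of the constants $(0,1)$ takes a time $T\ge c\log(1/\ve)$.
\end{enumerate}
\end{proposition}

\subsection{Outline of the paper}

Section \ref{Wp} defines the solution maps and states the linear tools. The main results are proved in Section \ref{main}. The idea is to store finitely many numbers, for each member of the ensemble, on small subsets of $\Omega$. Diffusion copies them and adds neighbouring ones. A suitable static control switches diffusion off, and the tipping point then acts as a threshold. These operations generate every monotone function of two neighbouring numbers, which is the operation (W2). Section \ref{climate} treats energy balance models. The linear tools are proved in the appendix, Section \ref{App}.

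\subsection{State of the art in multiplicative and simultaneous controllability}

Approximate multiplicative controllability between nonnegative states goes back to Khapalov \cite{Kh}. For degenerate equations it was proved in large time in \cite{CF,F14} and at any time in \cite{F20}; see \cite{F21} for several dimensions. Sign-changing states on an interval were treated by Cannarsa, Floridia and Khapalov \cite{CFK} and, for degenerate equations, by Floridia, Nitsch and Trombetti \cite{FNT}. Their condition on the number and order of the sign changes corresponds to the case $N=1$ of Definition \ref{def:order}. Other work concerns special nodal sets in a box \cite{Kh2}, finitely many scalar controls \cite{DPU}, and moving supports \cite{Liu}. All these results steer one state. From \cite{Kh,CFK,F20} we borrow the fact that a large static control, applied briefly, multiplies the state by a positive function. Unlike \cite{F20}, we take $f$ autonomous and differentiable, but we restrict neither its growth nor the degeneracy of $a$.

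The number of intersections of two solutions does not increase in time, by the theorems of Sturm, Matano \cite{Ma} and Angenent \cite{An}. Ghrist, Van den Berg and Vandervorst \cite{GVV,GV} lifted this principle to braids of solutions and used it to find equilibria and periodic orbits. Theorem \ref{T1} is a converse to their principle: every simplification of the braid is produced by some control. We know of no earlier result of this kind, nor of one like Theorem \ref{T3}(b). The realization theorems surveyed in \cite{Po} are similar in spirit, but they prescribe the dynamics on an invariant manifold by choosing the nonlinearity.

Ensembles of finite-dimensional systems are controlled in \cite{LK,AS,RZ}. Our linear tools rest on the factorization of totally nonnegative matrices by Whitney \cite{Wh} and Loewner \cite{Lo}; the link between total positivity and one-dimensional diffusion is classical \cite{KM,Ka}. The max--min representation used for Theorem \ref{T2} is standard for monotone networks \cite{Si}. Proposition \ref{prop:five} is akin to McColl's theorem that planar monotone Boolean circuits cannot compute all monotone functions \cite{Mc}.

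\section{Well-posedness}\label{Wp}

\subsection{The linear equation}

Under (Deg), let
$$H^1_a=\{v\in L^2(-1,1)\cap AC_{\rm loc}(-1,1):\sqrt a\,v_x\in L^2(-1,1)\}.$$
If $1/a\notin L^1$, set $V=H^1_a$ and $q(v)=\int av_x^2$. If $1/a\in L^1$, functions in $H^1_a$ have boundary values. We then add $\kappa_\pm v(\pm1)^2$ to $q$ when $\kappa_\pm<\infty$, and impose $v(\pm1)=0$ in $V$ when $\kappa_\pm=\infty$. Under (Mult), $q(v)=\int a|\nabla v|^2$ on $V=H^1(\Omega)$ or $H^1_0(\Omega)$.

In all cases $q$ is a closed nonnegative form. Let $-A$ be its self-adjoint operator. The truncation $v\mapsto\min(v^+,1)$ maps $V$ to $V$ and does not increase $q$. By the Beurling--Deny criteria, $e^{tA}$ preserves positivity and contracts $L^\infty$.

For $c\in L^\infty(Q_T)$ let $U_c(t)$ be the solution operator of $u_t=Au+cu$ from time $0$ to time $t$. On nonnegative functions,
\begin{equation}\label{mono}
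0\le U_c(t)\le U_{c'}(t)\ \text{ if }c\le c',\qquad U_{c+k}(t)=e^{\int_0^tk}\,U_c(t)\ \text{ if }k=k(t).
\end{equation}
The inequalities follow from the Duhamel series, after adding a constant that makes $c\ge0$. Hence, if $|c-c'|\le k(t)$ and $\int_0^Tk\le\eta$, then
\begin{equation}\label{pert}
|U_{c'}(T)v-U_c(T)v|\le(e^\eta-1)\,U_c(T)|v|,\qquad v\in L^2(\Omega).
\end{equation}

\subsection{The solution maps}

When $\I=[0,\infty)$ we extend $f$ as an odd function of $u$.

\begin{proposition}\label{prop:wp}
Assume {\rm(SL)} and let $\alpha\in L^\infty(Q_T)$. For $u_{\rm in}\in L^\infty(\Omega)$, problem \eqref{P} has a unique bounded mild solution. It lies in $L^2(0,T;V)\cap H^1(0,T;V')$, and
\begin{equation}\label{sup}
\|u(t)\|_\infty\le\|u_{\rm in}\|_\infty\exp\int_0^t\big(\nu+\esssup_\Omega\alpha(\cdot,s)\big)\,ds.
\end{equation}
The map $u_{\rm in}\mapsto u(T)$ extends to an order-preserving map $\Phi^T_\alpha$ of $L^2(\Omega)$, with $\Phi^T_\alpha0=0$ and
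\begin{equation}\label{lip}
\|\Phi^T_\alpha v-\Phi^T_\alpha v'\|\le e^{\nu T}\|U_\alpha(T)\|\,\|v-v'\|.
\end{equation}
\end{proposition}

\begin{proof}
Replace $f(x,s)$ by $f(x,\pm M)$ for $\pm s\ge M$. The new nonlinearity is globally Lipschitz, so there is a unique mild solution, and it has the stated regularity. The difference of two solutions solves the linear equation with potential $\alpha+c$, where $c\le\nu$ is a bounded difference quotient of the nonlinearity. So \eqref{mono} gives order preservation, \eqref{sup} and \eqref{lip}. By \eqref{sup} the truncation is inactive for large $M$. By \eqref{lip} the map extends to $L^2(\Omega)$.
\end{proof}

In particular $\Phi^T_\alpha$ maps $X$ to $X$, and concatenating controls composes the solution maps. It follows that $\steer$ is transitive: choose the second control first, and use the continuity of its solution map. Moreover $\{\bv:\bu\steer\bv\}$ is closed.

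\subsection{Admissible linear operators}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. We use the following classical theorem \cite{Wh,Lo}, in which $E_{kl}$ is a matrix unit.

\begin{theorem}[Whitney, Loewner]\label{WL}
Every square totally nonnegative matrix is a limit of finite products of positive diagonal matrices and of matrices $\mathrm{Id}+sE_{kl}$ with $s\ge0$ and $|k-l|=1$.
\end{theorem}

\begin{definition}
Under (Deg), a bounded operator $K$ on $L^2(\Omega)$ is \emph{admissible} if the matrix $(\langle K\chi_{I_j},\chi_{I'_i}\rangle)_{i,j}$ is totally nonnegative for all intervals $I_1<\dots<I_n$ and $I'_1<\dots<I'_m$. Under (Mult), it is admissible if it preserves positivity.
\end{definition}

We write $(g\otimes h)v=\langle v,h\rangle g$. Fix a sequence of finite partitions of $\Omega$ into sets of positive measure whose diameters tend to zero; under (Deg) the sets are intervals, numbered from left to right. Let $P_n$ be the operator of averaging over the sets $I_k$ of the $n$-th partition. Then $P_n\to\mathrm{Id}$ strongly. With $e_k=|I_k|^{-1/2}\chi_{I_k}$, a square matrix $M=(m_{ij})$ defines the operator $[M]=\sum m_{ij}\,e_i\otimes e_j$. If $K$ is admissible, then $P_nKP_n=[M]$, where $M$ is totally nonnegative under (Deg) and has nonnegative entries under (Mult).

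A \emph{frame} is a finite sequence $E_1,\dots,E_n$ of disjoint subsets of $\Omega$ of positive measure, with $E_1<\dots<E_n$ under (Deg). Take two frames $(E_j)$, $(E'_i)$ and a rectangular matrix $(m_{ij})$ with nonnegative entries, totally nonnegative under (Deg). Then
\begin{equation}\label{frameop}
K=\sum_{i,j}m_{ij}\,|E_j|^{-1}\chi_{E'_i}\otimes\chi_{E_j}\quad\text{is admissible.}
\end{equation}
This is clear under (Mult). Under (Deg), the matrix $(|E_j\cap I_k|)$ of any two frames is totally nonnegative, since in each minor only the diagonal term can be nonzero. So \eqref{frameop} follows from the Cauchy--Binet formula. In particular $P_n$ is admissible.

The next two auxiliary results are proved in the appendix.

\begin{lemma}\label{lem:green}
Under {\rm(Deg)}, $(\lambda-A)^{-1}$ is admissible for every $\lambda>0$.
\end{lemma}

\begin{proposition}\label{prop:lin}
Assume {\rm(Deg)} or {\rm(Mult)}. For every $T>0$, every admissible operator of finite rank is a limit in operator norm of operators $U_\alpha(T)$ with $\alpha$ piecewise static.
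\end{proposition}

\section{Proof of the main results}\label{main}

Assumption (SL) is in force throughout this section.

\subsection{The braid constraint}

In this subsection we assume (Deg).

\begin{lemma}\label{lem:closed}
Let $\bu\in L^2(\Omega)^N$.
\begin{enumerate}
\item[(a)] The set $\{\bv:\bv\preceq\bu\}$ is closed in $L^2(\Omega)^N$.
\item[(b)] There are step functions $\bu^n=P_n\bu^n$ with $\bu^n\preceq\bu$ and $\bu^n\to\bu$.
\item[(c)] $K\bu\preceq\bu$ for every admissible operator $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bv^m\to\bv$ with $\bv^m\preceq\bu$, and let $w=(F_k)$ occur in $\bv$ on sets $E_k$. By convergence in measure, for large $m$ each $E_k$ has a subset of positive measure on which $\ord\bv^m$ is constant and contains $F_k$. So $w\preceq w'$ for a word $w'$ occurring in $\bv^m$. Transitivity gives the claim.

(b) The mean over $y\in I_k$ of $\int_{I_k}|\bu(x)-\bu(y)|^2dx$ equals $2\int_{I_k}|\bu-P_n\bu|^2$. Choose $y_k\in I_k$ at which this integral does not exceed its mean, and such that $\ord\bu=\ord\bu(y_k)$ on a subset of $I_k$ of positive measure. The last condition excludes only a null set. Put $\bu^n=\sum_k\bu(y_k)\chi_{I_k}$. Then $\bu^n\to\bu$. The word $(\ord\bu(y_k))_k$ occurs in $\bu$, and every word occurring in $\bu^n$ comes from it by repetitions and deletions.

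(c) For $z,z'\in\R^N$ and $s>0$ we have $\ord(sz)=\ord z$ and
$$\ord(z+sz')\subset\ord z\cup\ord z'.$$
Hence $[M]\bv\preceq\bv$ whenever $\bv=P_n\bv$ and $M$ is one of the factors in Theorem \ref{WL}. By transitivity and (a), this holds for every totally nonnegative $M$. Thus $P_nKP_n\bu^n\preceq\bu^n\preceq\bu$. Let $n\to\infty$ and use (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Since $e^{tA}$ is the strong limit of $(1-tA/m)^{-m}$, Lemmas \ref{lem:green} and \ref{lem:closed} give $e^{tA}\bv\preceq\bv$ for all $\bv$.

By Lemma \ref{lem:closed}(a),(b) and \eqref{lip}, we may assume that $\bu$ is bounded. By \eqref{sup} we may then assume that $f$ is globally Lipschitz. Put $F(t,v)=\alpha(\cdot,t)v+f(\cdot,v)$, $h=T/m$, $t_k=kh$, and define
$$\bv^0=\bu,\qquad \bv^{k+1}=e^{hA}\Big(\bv^k+\int_{t_k}^{t_{k+1}}F(t,\bv^k)\,dt\Big).$$
For small $h$ and a.e.\ $x$, the bracket applies to all components of $\bv^k(x)$ the same strictly increasing function, which fixes $0$. It therefore leaves $\ord\bv^k(x)$ unchanged. So $\bv^{k+1}\preceq\bv^k$, and $\bv^m\preceq\bu$.

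Let $\bu(t)$ be the family of solutions and $\epsilon_k=\|\bu(t_k)-\bv^k\|$. Duhamel's formula gives
$$\epsilon_{k+1}\le(1+Ch)\epsilon_k+\int_{t_k}^{t_{k+1}}\Big(\|(1-e^{(t-t_k)A})F(t,\bu(t))\|+C\|\bu(t)-\bu(t_k)\|\Big)dt.$$
The sum of the integrals tends to zero by dominated convergence. Hence $\bv^m\to\Phi^T_\alpha\bu$, and Lemma \ref{lem:closed}(a) concludes the proof.
\end{proof}

\subsection{Two control actions}

From now on we allow both (Deg) and (Mult). The first action hides the nonlinearity, by working at small amplitude.

\begin{lemma}\label{lem:lin}
Let $K$ be admissible and of finite rank, let $\mathcal K\subset L^2(\Omega)$ be compact, and let $T,\ve>0$. There is a piecewise static $\alpha$ with $\sup_{v\in\mathcal K}\|\Phi^T_\alpha v-Kv\|<\ve$. In particular $\bu\steer K\bu$ for all $\bu\in X^N$.
\end{lemma}

\begin{proof}
Let $b=f_u(\cdot,0)$ and $\mu(r)=\sup\{|f_u(x,s)-b(x)|:x\in\Omega,\ |s|\le r\}$. Then $\mu(r)\to0$ as $r\to0$. Given $\delta\in(0,1)$, Proposition \ref{prop:lin} provides a piecewise static $\beta$ with $\|U_\beta(T)-K\|<\delta$. For $\Lambda>0$ and $0<\tau<T/2$ set
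$$\alpha=\beta-b+k(t),\qquad k=\frac\Lambda\tau\big(\chi_{(T-\tau,T)}-\chi_{(0,\tau)}\big).$$
Since $\int_0^Tk=0$, we have $U_{\beta+k}(T)=U_\beta(T)$. By \eqref{mono} and \eqref{lip}, the Lipschitz constant of $\Phi^T_\alpha$ is at most $e^{(\nu+\|b\|_\infty)T}(\|K\|+1)$, for all $\delta,\Lambda,\tau$. So it suffices to treat a finite set of bounded data $v$.

By \eqref{sup}, the corresponding solutions satisfy $|u|\le M$ on $[0,T]$ and $|u|\le Me^{-\Lambda}$ on $[\tau,T-\tau]$, with $M$ independent of $\Lambda$ and $\tau$. Each solves the linear equation with potential $\beta+k+c$, where $c=f(x,u)/u-b$, and $c=0$ where $u=0$. So \eqref{pert} applies with $\eta=2\tau\mu(M)+T\mu(Me^{-\Lambda})$, and
$$\|\Phi^T_\alpha v-Kv\|\le\big(\delta+(e^\eta-1)(\|K\|+1)\big)\|v\|.$$
Choose first $\delta$ small, and then $\tau$ small and $\Lambda$ large.
\end{proof}

\begin{remark}
Taking $K=P_n$, we can approximate the identity on a compact set in any prescribed time. So an accuracy achieved in Theorem \ref{T1}, \ref{T2} or \ref{T3} at some time is also achieved at every later time.
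\end{remark}

The second action hides the diffusion. For $\gamma\in\R$, let $\varphi_t(x,s)$ solve
\begin{equation}\label{ode}
\partial_t\varphi=f(x,\varphi)-\gamma\varphi,\qquad\varphi_0=s.
\end{equation}
By (SL), it exists for all $t\ge0$, is continuous in $(t,x,s)$, and is Lipschitz in $s$ with constant $e^{(\nu-\gamma)t}$.

\begin{lemma}\label{lem:freeze}
For all $\gamma\in\R$, $T>0$ and $\bu\in X^N$ we have $\bu\steer\varphi_T(\cdot,\bu(\cdot))$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{The control.} Let $\delta>0$. Choose finitely many disjoint closed balls $B_k\subset\Omega$, with centres $x_k$ and radii less than $\delta$, that cover $\Omega$ up to a set of measure less than $\delta$. Choose smooth functions $w_k,\zeta$ with values in $[0,1]$ such that:
\begin{itemize}
\item $w_k$ is supported in the interior of $B_k$, and $\zeta$ has compact support in $\Omega$;
\item $\zeta=1$ on the support of each $\nabla w_k$;
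\item $\sum_kw_k=1$ and $\zeta=0$ outside a set of measure less than $2\delta$.
\end{itemize}
It is enough to let $w_k$ vary in a thin shell. For $\eta\in(0,1)$ put
$$\rho=1-(1-\eta)\zeta,\qquad W=-\frac{\dv(a\nabla\rho)}{\rho},\qquad\alpha=W-\gamma.$$
The function $W$ is bounded and has compact support. Integration by parts gives the ground state identity
\begin{equation}\label{gs}
\int_\Omega\big(a|\nabla v|^2-Wv^2\big)=\int_\Omega a\rho^2|\nabla(v/\rho)|^2,\qquad v\in V.
\end{equation}
So the form $p(v)=q(v)-\int Wv^2$ is nonnegative. By \eqref{lip}, $\Phi^T_\alpha$ is Lipschitz with constant $e^{(\nu-\gamma)T}$, for all $\delta$ and $\eta$. We may therefore assume that $u_1,\dots,u_N\in C(\overline\Omega)$.

\textbf{Step 2:} \emph{The energy estimate.} Fix $i$, let $u$ be the solution with datum $u_i$, and set
$$y(x,t)=\rho(x)\sum_kw_k(x)\,\varphi_t(x_k,u_i(x_k)),\qquad r=y_t-f(x,y)+\gamma y.$$
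The functions $y$ and $y_t$ are bounded independently of $\delta$ and $\eta$. Outside a set of measure less than $2\delta$, each $x$ lies in some $B_k$ and $y(x,t)=\varphi_t(x_k,u_i(x_k))$. By uniform continuity,
$$\sup_{t\le T}\big(\|r(t)\|+\|y(t)-\varphi_t(\cdot,u_i)\|\big)\to0\quad\text{as }\delta\to0,$$
uniformly in $\eta$. Since $\rho=\eta$ wherever $\nabla w_k\ne0$, \eqref{gs} gives $p(y(t))\le C_\delta\eta^2$. Choose $\eta$ so that this is at most $\delta$ for all $i$.

Let $e=u-y$. As $p\ge0$, we have $-p(u,e)=-p(e)-p(y,e)\le\frac14p(y)$. Therefore
$$\frac12\frac d{dt}\|e\|^2\le\frac\delta4+(\nu-\gamma)\|e\|^2+\|r\|\,\|e\|.$$
By Gronwall's lemma, $\|e(T)\|\to0$ as $\delta\to0$.
\end{proof}

\subsection{Monotone operations from the tipping point}

A \emph{string} is a finite sequence $\bz=(z^1,\dots,z^n)$ of vectors in $\I^N$. Its \emph{realization} on a frame $(E_k)$ is the family $\sum_kz^k\chi_{E_k}\in X^N$. By \eqref{frameop} and Lemma \ref{lem:lin}, any realization of a string can be steered to any other. So the notation $\bz\steer\by$ has a meaning independent of the frames.

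We write $\bz\Rightarrow\by$ if $(\mathbf a,\bz,\mathbf b)\steer(\mathbf a,\by,\mathbf b)$ for all strings $\mathbf a,\mathbf b$, possibly empty. This relation is transitive, can be applied to a substring, and is preserved by limits in $\by$. Again by \eqref{frameop} and Lemma \ref{lem:lin},
\begin{equation}\label{basic}
z\Rightarrow(z,z),\qquad(z,z')\Rightarrow z+z',\qquad z\Rightarrow cz\quad(c\ge0).
\end{equation}
Indeed, the matrices involved are the identity with one row repeated, its transpose, and a nonnegative diagonal matrix, all of which are totally nonnegative. Under (Mult) we also have
\begin{equation}\label{swap}
(z,z')\Rightarrow(z',z).
\end{equation}
Scalar functions act on vectors componentwise.

\begin{lemma}\label{lem:unary}
Assume {\rm(Tip)}. If $h:\I\to\R$ is nondecreasing and $h(0)=0$, then $z\Rightarrow h(z)$ for every $z\in\I^N$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{$z\Rightarrow\varphi_t(x_0,z)$ for all $x_0\in\Omega$, $\gamma\in\R$ and $t>0$.} Realize a string $\bz$ on a frame contained in a small neighbourhood of $x_0$. Apply Lemma \ref{lem:freeze}, and then average over each set of the frame, which is an operator of the form \eqref{frameop}. Shrinking the neighbourhood gives $\bz\steer\varphi_t(x_0,\bz)$, where the flow acts on all entries of the string.

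To act on one entry only, multiply the other entries by $\delta>0$ before the flow, and by $\delta^{-1}e^{(\gamma-f_u(x_0,0))t}$ after it. Since $\partial_s\varphi_t(x_0,0)=e^{(f_u(x_0,0)-\gamma)t}$, they return to their initial values as $\delta\to0$.

\textbf{Step 2:} \emph{Thresholds.} Take $x_0=x_+$, and let $\gamma$ be the maximum in (Tip). Let $0<\theta_1\le\theta_2$ be the smallest and the largest maximum point. The right-hand side of \eqref{ode} vanishes at $0$ and at the maximum points, and elsewhere in $\I$ it points towards $0$. So $\psi(s)=\lim_{t\to\infty}\varphi_t(x_+,s)$ exists for $s\in\I$, and
$$\psi(s)=\theta_2\ \ (s\ge\theta_2),\quad 0\le\psi(s)<\theta_2\ \ (s<\theta_2),\quad\psi(\theta_1)=\theta_1,\quad\psi(s)=0\ \ (s<\theta_1).$$
Consequently, for $c>0$,
$$\frac1{\theta_1}\psi\Big(\frac{\theta_1}{\theta_2}\psi\Big(\frac{\theta_2s}c\Big)\Big)=\chi_{[c,\infty)}(s).$$
By Step 1, $z\Rightarrow\psi(z)$ for all $z$. Hence $z\Rightarrow\chi_{[c,\infty)}(z)$. If $\I=\R$, the same argument at $x_-$ gives $z\Rightarrow-\chi_{(-\infty,-c]}(z)$.

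On the finite set $\{z_0,\dots,z_N\}$, the function $h$ is a nonnegative linear combination of these thresholds. We conclude by \eqref{basic}.
\end{proof}

The next lemma realizes (W2). Its proof never exchanges two entries, so it holds on an interval. For $U\subset\{0,\dots,N\}$ define $y^U\in\R^N$ by $y^U_i=\chi_U(i)-\chi_U(0)$. Then $\ord y^U=\{(i,j):i\in U,\ j\notin U\}$. If $y\in\R^N$, and $t_0<\dots<t_m$ are the distinct values among $y_0,\dots,y_N$, then
\begin{equation}\label{layers}
y=\sum_{l=1}^mc_l\,y^{U_l},\qquad c_l=t_l-t_{l-1},\quad U_l=\{i:y_i\ge t_l\},\quad\ord y^{U_l}\subset\ord y.
\end{equation}

\begin{lemma}\label{lem:binary}
Assume {\rm(Tip)}. Let $z,z'\in\I^N$ and $y\in\R^N$ satisfy
\begin{equation}\label{incl}
\ord y\subset\ord z\cup\ord z'.
\end{equation}
Then $y\in\I^N$ and $(z,z')\Rightarrow y$.
\end{lemma}

\begin{proof}
If $\I=[0,\infty)$, the right-hand side of \eqref{incl} contains no pair $(0,j)$. So $y\in\I^N$.

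\textbf{Step 1:} \emph{The case $y=y^U$.} Fix $L>\max_{0\le i\le N}z'_i$, and define the nonincreasing function
$$m(s)=\min\big(\{z'_i:i\in U,\ z_i\le s\}\cup\{L\}\big).$$
If $j\in U$, then $z'_j\ge m(z_j)$. If $j\notin U$, then \eqref{incl} shows that every $i\in U$ with $z_i\le z_j$ has $z'_i>z'_j$. Hence $z'_j<m(z_j)$.

Put $h=m(0)-m$ and $\xi=h(z)+z'$. We have shown that $U=\{j:\xi_j\ge m(0)\}$, the index $j=0$ included. Thus $y^U=h_1(\xi)$, where
$$h_1(s)=\chi_{[m(0),\infty)}(s)-\chi_{[m(0),\infty)}(0).$$
Both $h$ and $h_1$ are nondecreasing and vanish at $0$. By Lemma \ref{lem:unary} and \eqref{basic},
$$(z,z')\Rightarrow(h(z),z')\Rightarrow\xi\Rightarrow y^U.$$

\textbf{Step 2:} \emph{The general case.} Use \eqref{layers} and let $\Lambda>0$. We compute the first layer between $z$ and $z'$, and then add it to both:
$$(z,z')\Rightarrow(z,z,z',z')\Rightarrow(z,y^{U_1},z')\Rightarrow\big(z+\Lambda c_1y^{U_1},\ z'+\Lambda c_1y^{U_1}\big).$$
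The new pair still satisfies \eqref{incl}, because $y_i>y_j$ implies $y^{U_1}_i\ge y^{U_1}_j$. So we can repeat the procedure with $U_2,\dots,U_m$. This gives
$$(z,z')\Rightarrow(z+\Lambda y,\ z'+\Lambda y)\Rightarrow y+\frac{z+z'}{2\Lambda}.$$
Let $\Lambda\to\infty$.
\end{proof}

\subsection{Simultaneous controllability}

\begin{proof}[Proof of Theorem \ref{T1}]
Necessity follows from Proposition \ref{prop:nec} and Lemma \ref{lem:closed}(a).

Conversely, let $\bv\preceq\bu$. It suffices to prove $\bu\steer P_n\bv$ for every $n$. The family $P_n\bv$ is the realization of a string $\by$, and the word $w'=(\ord y^k)_k$ occurs in it. By Lemma \ref{lem:closed}(c), $P_n\bv\preceq\bv\preceq\bu$. Hence $w'\preceq w$ for a word $w=(F_k)$ that occurs in $\bu$ on some frame $(E_k)$.

Let $z^k$ be the mean of $\bu$ over $E_k$. Every difference $u_i-u_j$ has a constant sign, possibly zero, on $E_k$. So $\ord z^k=F_k$. By \eqref{frameop} and Lemma \ref{lem:lin}, $\bu$ can be steered to a realization of $\bz=(z^k)$.

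Now follow the operations that lead from $w$ to $w'$, performing (W1) by \eqref{basic} and (W2) by Lemma \ref{lem:binary}. This gives $\bz\steer\tilde\by$ for a string with $\ord\tilde y^k=\ord y^k$ for all $k$. Finally, $\tilde y^k\Rightarrow(\tilde y^k,\tilde y^k)\Rightarrow y^k$ by Lemma \ref{lem:binary}. So $\bz\steer\by$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Necessity follows from Proposition \ref{prop:wp}. Assume \eqref{ordercond}, and let $D$ be the set of pairs $(i,j)$ such that $\{u_i>u_j\}$ has positive measure. If $D$ is empty, then $\bu=\bv=0$. Otherwise choose a frame that contains a subset of $\{u_i>u_j\}$ for each $(i,j)\in D$. Let $\bz$ be the string of the means of $\bu$ over this frame. Then $\bu$ can be steered to a realization of $\bz$. By \eqref{ordercond}, every value $y$ of $P_n\bv$ satisfies
\begin{equation}\label{incl2}
\ord y\subset D\subset\bigcup_k\ord z^k.
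\end{equation}
By \eqref{basic} and \eqref{swap}, we can copy the whole string: $\bz\Rightarrow(\bz,\dots,\bz)$. So it suffices to show that \eqref{incl2} implies $\bz\Rightarrow y$. By copying and \eqref{layers}, we may assume $y=y^U$ with $U$ nonempty.

Let $\mathcal U$ be the class of sets $U'$ such that $\bz\Rightarrow y^{U'}$. By Lemma \ref{lem:unary}, it contains all the sets $\{j:z^k_j\ge z^k_i\}$. It is closed under unions and intersections, by copying and Lemma \ref{lem:binary}, because $\ord y^{U'\cup U''}$ and $\ord y^{U'\cap U''}$ are contained in $\ord y^{U'}\cup\ord y^{U''}$. By \eqref{incl2}, for $i\in U$ and $j\notin U$ there is $k$ with $z^k_i>z^k_j$. Hence
$$U=\bigcup_{i\in U}\bigcap_k\{j:z^k_j\ge z^k_i\}\in\mathcal U.$$
This proves $\bu\steer P_n\bv$ for all $n$, and so $\bu\steer\bv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Theorems \ref{T1} and \ref{T2}, the condition in (a) or (b) says that $\bu\steer\Psi\bu$ for every finite family $\bu$. This is clearly necessary. Assume that it holds, and fix $\mathcal K$ and $\ve$.

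By compactness and continuity, there is $n$ with $\|\Psi P_nu-\Psi u\|<\ve$ on $\mathcal K$. For $v\in P_n\mathcal K$, let $v^-\le v\le v^+$ be obtained by rounding the values of $v$ down and up to $\delta\mathbb Z$. The functions $v^\pm$ form a finite subset $Y$ of $X$. The map $\Psi$ is uniformly continuous on bounded subsets of the closed finite-dimensional set $P_nX$. So $\|\Psi v^\pm-\Psi v\|<\ve$ for all such $v$, if $\delta$ is small.

Take a solution map $\Phi$ that is within $\ve$ of $\Psi$ on $Y$. Since $\Phi v^-\le\Phi v\le\Phi v^+$,
$$\|\Phi v-\Psi v\|\le\|\Phi v^--\Psi v\|+\|\Phi v^+-\Psi v\|<4\ve.$$
The map $\Phi$ is Lipschitz. So Lemma \ref{lem:lin}, with $K=P_n$, gives a solution map $\Phi'$ with $\|\Phi\Phi'u-\Phi P_nu\|<\ve$ on $\mathcal K$. Then $\|\Phi\Phi'u-\Psi u\|<6\ve$ on $\mathcal K$.
\end{proof}

\subsection{Braid diagrams}

A letter $\ord z$ is \emph{full} if $z_0,\dots,z_N$ are distinct. We identify a diagram with the word of its successive rankings. Thus a diagram is a word of full letters in which consecutive letters differ by one crossing. It is \emph{reduced} if no two strands cross twice. Any two full letters are joined by a reduced diagram. In a reduced diagram, each letter is contained in the union of any earlier letter and any later one.

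We use Tits' solution of the word problem, for the symmetric group \cite[Theorem 3.3.1]{BB}: \emph{the moves} (B1) \emph{and} (B2) \emph{transform any diagram into any reduced diagram with the same first and last letters.}

\begin{lemma}\label{lem:diag}
Let $G$ be a diagram.
\begin{enumerate}
\item[(a)] If $w\preceq G$, the letters of $w$ can be enlarged to full letters so that the new word is obtained from $G$ by operations {\rm(W1)}, {\rm(W2)} that involve only full letters.
\item[(b)] A diagram $G'$ satisfies $G'\preceq G$ if and only if it is obtained from $G$ by the moves {\rm(B1)--(B3)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Argue by induction on the number of operations. Suppose that $\ord y\subset C\cup C'$, where $C=\ord z$ and $C'$ are full. For small $\ve>0$, the letter $\ord(y+\ve z)$ is full, contains $\ord y$, and is contained in $C\cup C'$.

(b) The moves (B2) and (B3) delete letters. The move (B1) replaces a reduced segment by another one with the same ends. It is achieved by deleting the old interior letters and inserting the new ones from left to right. So all the moves descend in the order $\preceq$.

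Conversely, let $G'\preceq G$. By (a), we may assume that all intermediate words consist of full letters. To such a word associate the diagram obtained by joining consecutive letters by reduced diagrams. By Tits' theorem, it is unique up to (B1). It is not changed by (W1). The operation (W2) consists of inserting a letter $D\subset C\cup C'$ between $C$ and $C'$, and then deleting $C$ and $C'$. The insertion does not change the diagram up to (B1), since a pair crossing both between $C$ and $D$ and between $D$ and $C'$ would contradict $D\subset C\cup C'$. The deletion of an interior letter changes the diagram by (B1) and (B2), by Tits' theorem. The deletion of an end letter changes it by (B3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:braid}]
The diagram of a generic family occurs in it, and all other occurring words come from the diagram by repetitions and deletions. Apply Theorem \ref{T1} and Lemma \ref{lem:diag}(b).
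\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition \ref{prop:five}]
Call the six elements of $\{1,2\}\times\{3,4,5\}$ \emph{mixed pairs}, and list them as
$$\pi_1,\dots,\pi_6=(1,3),\ (2,4),\ (1,5),\ (2,3),\ (1,4),\ (2,5).$$
Consecutive pairs have no index in common. Divide $(-1,1)$ into six intervals. On the $k$-th one, with $\pi_k=(i,j)$, set $u_i=3$ and $u_j=2$. Give the value $1$ to the other function among $u_1,u_2$, and the values $4$ and $5$ to the other two among $u_3,u_4,u_5$. No two of the five functions are ordered. The letter $C_k$ of the $k$-th interval is full, and $\pi_k$ is the only mixed pair in it.

Call a diagram \emph{locked} if each letter contains at most one mixed pair, and if these pairs, read from left to right with consecutive repetitions merged, are $\pi_1,\dots,\pi_6$. Call it \emph{deficient} if some mixed pair lies in none of its letters. The word $(C_1,\dots,C_6)$ is a subword of a locked diagram $G$. To pass from $C_k$ to $C_{k+1}$, exchange the strands of $\pi_k$, reorder within $\{1,2\}$ and within $\{3,4,5\}$, and exchange the strands of $\pi_{k+1}$.

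The moves (B1)--(B3) keep a deficient diagram deficient. We claim that they turn a locked diagram into one that is locked or deficient. This is clear for (B2) and (B3), which delete letters. Consider a move (B1) on a segment with ends $C,C'$. All old and new letters of the segment lie in $C\cup C'$. If this union contains at most one mixed pair, the diagram stays locked.

Otherwise $C$ contains $\pi_k=(i,j)$ and $C'$ contains $\pi_{k+1}=(i',j')$, for some $k$. Both couples cross in the segment, and they involve four distinct strands. So the move is $\sigma_l\sigma_{l'}=\sigma_{l'}\sigma_l$, and each couple consists of neighbours in the ranking $C$. One couple then lies entirely above the other in $C$. Hence $C$ contains a second mixed pair, $(i,j')$ or $(i',j)$. This is impossible, and the claim follows.

Suppose that the inequality in the statement fails on a set of positive measure. By Proposition \ref{prop:nec}, $(F)\preceq G$ for a letter $F$ that contains all six mixed pairs. By Lemma \ref{lem:diag}, we may take $F$ full, and the one-letter diagram $(F)$ is obtained from $G$ by (B1)--(B3). It is neither locked nor deficient, a contradiction.
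\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The polynomial $g(s)=f(s)/s$ is either constant or, by (SL), tends to $-\infty$ as $s\to\infty$. In the second case it attains its maximum over $(0,\infty)$ exactly when $g(s)\ge g(0)$ for some $s>0$, and it has finitely many maximum points. This proves (a).

(b) We claim that there is $\lambda>1$ with $g(\lambda s)\le g(s)$ for all $s\ge0$. This is clear if $g$ is constant. Otherwise $g<g(0)$ on $(0,\infty)$, and $g$ is decreasing near $0$ and near $\infty$. So there are $0<\delta<L$ such that $g(s')\le g(s)$ whenever $s'\ge s$ and $s\notin[\delta,L]$. For $s\in[\delta,L]$ it suffices to take $\lambda$ large.

Thus $f(\lambda s)\le\lambda f(s)$, and $\lambda u$ is a supersolution whenever $u\ge0$ is a bounded solution. By \eqref{mono} and Duhamel's formula, $\Phi^T_\alpha(\lambda)\le\lambda\,\Phi^T_\alpha(1)$ for every control. So the constants $(1,\lambda)$ cannot be steered to $(1,2\lambda)$, although the two families have the same letter and satisfy \eqref{ordercond}.

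(c) The number $\kappa=\sup_{0\le s\le s'}(g(s')-g(s))$ is positive and finite. If $u\ge0$ is a bounded solution, then $2e^{\kappa t}u$ is a supersolution. So $\Phi^T_\alpha(2)\le2e^{\kappa T}\Phi^T_\alpha(1)$. The accuracy $\ve$ therefore forces $|\Omega|^{1/2}-\ve\le2e^{\kappa T}\ve$.
\end{proof}

\section{Energy balance models in climate science}\label{climate}

In the models of Budyko \cite{Bu} and Sellers \cite{Se} (see also \cite{NK}), the surface temperature $\theta$ satisfies
$$\theta_t-\dv(a\nabla\theta)=QS(x)\beta(\theta)-R_e(\theta).$$
The domain is the sphere or, after zonal averaging, the interval $(-1,1)$ with $a(x)=1-x^2$. We assume that the insolation $QS$ is continuous and positive, and that the emitted radiation $R_e$ is $C^1$ and nondecreasing. We take a $C^1$ nondecreasing coalbedo $\beta$, equal to $\beta_{\rm ice}$ for $\theta\le\theta_{\rm ice}$ and to $\beta_{\rm free}>\beta_{\rm ice}$ for $\theta\ge\theta_{\rm free}$.

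Let $\bar\theta\in C(\overline\Omega)$ be a steady state. The anomaly $u=\theta-\bar\theta$ solves \eqref{P} with $\alpha=0$ and
$$f(x,u)=QS(x)\big[\beta(\bar\theta+u)-\beta(\bar\theta)\big]-\big[R_e(\bar\theta+u)-R_e(\bar\theta)\big].$$
This function satisfies (SL). The control term $\alpha u$ modifies the strength of the radiative feedback around $\bar\theta$. The ice-albedo feedback provides (Tip) in the following two cases.

\subsubsection*{Linear emission}
Let $R_e$ be affine with slope $B$, and let $\bar\theta(x_+)<\theta_{\rm ice}$ at some point $x_+$. Then $f(x_+,s)/s+B$ vanishes for $s<\theta_{\rm ice}-\bar\theta(x_+)$, is positive for large $s$, and tends to $0$ as $s\to\infty$. So $x_+$ has the property required in (Tip). In the same way, any point with $\bar\theta>\theta_{\rm free}$ can serve as $x_-$. Hence, \emph{if the reference climate has both an ice-covered and an ice-free region, Theorems \ref{T1}, \ref{T2} and \ref{T3} hold for anomalies of arbitrary sign.}

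\subsubsection*{Stefan--Boltzmann emission}
Let $R_e(\theta)=\sigma\theta^4$ for $\theta>0$, let $\bar\theta>0$, and let $\I=[0,\infty)$. Suppose that at some point $\bar\theta(x_+)<\theta_{\rm ice}$ and
$$QS(x_+)(\beta_{\rm free}-\beta_{\rm ice})\ge\sigma\big(\theta_{\rm free}^4-\bar\theta(x_+)^4\big).$$
Then $f(x_+,s)/s$ has a negative limit at $0$, tends to $-\infty$ at infinity, and is nonnegative at $s=\theta_{\rm free}-\bar\theta(x_+)$. So (Tip) holds, and the theorems apply to nonnegative anomalies.

\subsubsection*{Zonal and non-zonal interventions}
Zonal averaging changes what can be achieved. Consider one of the two models above with zonal $S$ and $\bar\theta$, and view the five anomalies of Proposition \ref{prop:five} as functions on the sphere. No zonal control makes the first two warmer than the other three on any band of latitudes. By Theorem \ref{T2}, a control that also depends on longitude brings the five anomalies close to any five nonnegative targets.

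\subsubsection*{Related open problems}
Our controls act at all latitudes and may be very large. We do not know the analogue of Theorem \ref{T1} for controls of prescribed size, or for the localized controls proposed in \cite{F20}. We also leave open the classification when (Tip) fails, and the case of Budyko's discontinuous coalbedo.

\section{Appendix: the proofs of the linear results}\label{App}

\subsection{The Green function}

\begin{proof}[Proof of Lemma \ref{lem:green}]
Give $V$ the scalar product $q_\lambda=q+\lambda\langle\cdot,\cdot\rangle$. Evaluation at $y\in(-1,1)$ is continuous on $V$, so it is represented by some $G_y\in V$. The function $G(x,y)=G_y(x)=q_\lambda(G_x,G_y)$ is the kernel of $(\lambda-A)^{-1}$, and $G(y,y)>0$.

Let $w$ be a linear combination of functions $G_y$ with $y\ge z$, and suppose that $w(z)=0$. Then $v=w\chi_{(-1,z)}$ lies in $V$, and $q_\lambda(v,v)=q_\lambda(w,v)=0$. So $w=0$ on $(-1,z)$. We use this observation twice.

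First, suppose that $G_y(z)=0$ for some $z<y$. Then $G_y=0$ on $(-1,z)$. Since $(aG_y')'=\lambda G_y$ on $(-1,y)$, it follows that $G_y(y)=0$, which is false. The case $z>y$ is symmetric. Hence $G>0$.

Second, take $w=G(z,z)G_y-G(z,y)G_z$. This gives
$$G(x,y)G(z,z)=G(x,z)G(z,y),\qquad x\le z\le y.$$
Put $m(x)=G(x,x)^{1/2}$. The quotient $G(x,y)/(m(x)m(y))$ lies in $(0,1]$ by the Cauchy--Schwarz inequality, and it is multiplicative along increasing triples. Therefore
$$G(x,y)=m(x)m(y)e^{-|\xi(x)-\xi(y)|}$$
for a nondecreasing function $\xi$. It is classical that $\det(e^{-|s_i-t_j|})\ge0$ for increasing sequences $(s_i)$ and $(t_j)$; see \cite{Ka}. So $\det(G(x_i,y_j))\ge0$ for increasing $(x_i)$ and $(y_j)$. Integrating over $x_i\in I'_i$ and $y_j\in I_j$ proves the lemma.
\end{proof}

\subsection{Walls and wells}

For an open set $O$ with smooth nonempty boundary and compact closure in $\Omega$, let $A_O$ be the operator $\dv(a\nabla\cdot)$ with Dirichlet conditions on $\partial O$. Functions on $O$ and bounded operators on $L^2(O)$ are extended by zero.

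\begin{lemma}\label{lem:wall}
Let $W\in L^\infty(O)$ and $t>0$. Then $e^{t(A+W-k\chi_{\Omega\setminus O})}\to e^{t(A_O+W)}$ in operator norm as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\lambda=\|W\|_\infty+1$, $R_k=(\lambda-A-W+k\chi_{\Omega\setminus O})^{-1}$ and $R=(\lambda-A_O-W)^{-1}$. Suppose that $g_k\rightharpoonup g$ weakly in $L^2(\Omega)$. Then $v_k=R_kg_k$ satisfies
$$q(v_k)+\|v_k\|^2+k\int_{\Omega\setminus O}v_k^2\le C.$$
By Rellich's theorem on $O$, the sequence $(v_k)$ is precompact in $L^2(\Omega)$. Any limit lies in $V$ and vanishes outside $O$, so it lies in $H^1_0(O)$. Testing the equation with functions in $H^1_0(O)$ shows that the limit is $Rg$. Since $R$ is compact, $(R_k-R)g_k\to0$. The same holds along any subsequence, so $\|R_k-R\|\to0$. The continuous functional calculus gives the claim.
\end{proof}

\begin{lemma}\label{lem:well}
Let $O$ be connected and let $Z\subset O$ be compact. There are $c,C>0$ and, for all small $r>0$, functions $W_r\in L^\infty(O)$ with the following properties. The operator $A_O+W_r$ has the simple eigenvalue $0$, and the rest of its spectrum lies in $(-\infty,-c/r^2]$. The normalized positive eigenfunction $\phi_r$ satisfies $\phi_r\ge e^{-C/r}$ on $Z$.
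\end{lemma}

\begin{proof}
Fix $x_0\in O$, and let $B_r$ be the ball of centre $x_0$ and radius $r$. Let $\ell_1<\ell_2$ be the first two Dirichlet eigenvalues of $-a(x_0)\Delta$ on the Euclidean unit ball. Let $\ell_2(s)$ be the second Neumann eigenvalue of $-a(x_0)\Delta+s\chi_{\{|y|>1\}}$ on $\{|y|<2\}$. The proof of Lemma \ref{lem:wall} shows that $\ell_2(s)\to\ell_2$ as $s\to\infty$. Fix $s$ with $\min\{s,\ell_2(s)\}>\ell_1$.

Let $\lambda_1<\lambda_2$ be the first two eigenvalues of $-A_O+sr^{-2}\chi_{O\setminus B_r}$. Impose a Dirichlet condition on $\partial B_r$ for an upper bound, and a Neumann condition on $\partial B_{2r}$ for a lower bound. After rescaling normal coordinates at $x_0$, the min--max principle gives
$$r^2\lambda_1\le\ell_1+o(1),\qquad r^2\lambda_2\ge\min\{s,\ell_2(s)\}-o(1)\qquad(r\to0).$$
So $W_r=\lambda_1-sr^{-2}\chi_{O\setminus B_r}$ has the required spectral properties.

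For small $r$ we have $W_r<0$ outside $B_r$. By the maximum principle, $\phi_r$ attains its maximum on $\overline{B_r}$, and this maximum is at least $|O|^{-1/2}$. Since $|W_r|\le sr^{-2}$, Harnack's inequality \cite[Theorem 8.20]{GT} holds for $\phi_r$ on balls of radius $r$ in a fixed compact subset of $O$, with a constant independent of $r$. Every point of $Z$ is joined to $B_r$ by a chain of $O(1/r)$ such balls. The lower bound follows.
\end{proof}

\subsection{Approximation of admissible operators}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Let $\mathcal L_T$ be the norm closure of the set of operators $U_\alpha(T)$ with $\alpha$ piecewise static, and let $\mathcal L=\bigcap_{T>0}\mathcal L_T$. The set $\mathcal L$ is closed under products and norm limits.

\textbf{Step 1:} \emph{If $W\in L^\infty(O)$ and $m,m'$ are bounded nonnegative functions, then $m\,e^{T(A_O+W)}m'\in\mathcal L_T$.} We may assume that $m$ and $m'$ have positive lower bounds. Use the controls $\tau^{-1}\log m'$, $W-k\chi_{\Omega\setminus O}$ and $\tau^{-1}\log m$, for the times $\tau$, $T-2\tau$ and $\tau$. By Lemma \ref{lem:wall},
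$$e^{\tau A+\log m}\,e^{(T-2\tau)(A_O+W)}\,e^{\tau A+\log m'}\in\mathcal L_T.$$
As $\tau\to0$, the middle factor converges in norm to a compact operator. The outer factors are self-adjoint, uniformly bounded, and converge strongly to $m$ and $m'$, by the Duhamel series. So the product converges in norm.

\textbf{Step 2:} \emph{Blocks of rank one.} Let $O_1,\dots,O_n$ be connected sets as in Lemma \ref{lem:well}, with disjoint closures. Let $g_k,h_k\ge0$ be bounded and compactly supported in $O_k$. Take $W_{r,k}$ and $\phi_{r,k}$ from Lemma \ref{lem:well}, with $Z$ containing these supports. Apply Step 1 with
$$O=\bigcup_kO_k,\qquad W=\sum_kW_{r,k},\qquad m=\sum_k\frac{g_k}{\phi_{r,k}},\qquad m'=\sum_k\frac{h_k}{\phi_{r,k}}.$$
The operator $e^{T(A_O+W)}$ is within $e^{-cT/r^2}$ of $\sum_k\phi_{r,k}\otimes\phi_{r,k}$. Hence
$$\Big\|m\,e^{T(A_O+W)}m'-\sum_kg_k\otimes h_k\Big\|\le C'e^{2C/r-cT/r^2}\to0\qquad(r\to0).$$
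This holds for every $T$, so
\begin{equation}\label{block}
B=\sum_kg_k\otimes h_k\in\mathcal L.
\end{equation}

\textbf{Step 3:} \emph{\eqref{block} holds whenever $g_k,h_k\ge0$ are bounded and vanish outside $G_k$, where the $G_k$ are disjoint intervals under {\rm(Deg)}, and disjoint measurable sets under {\rm(Mult)}.} Under (Deg), shrink the intervals slightly and pass to the limit.

Under (Mult), use inner regularity and Vitali's covering theorem. They give a finite family of small disjoint closed balls, divided into groups with unions $G_k'$, such that each $|G_k\setminus G'_k|$ is as small as we wish. So we may replace $g_k,h_k$ by $g_k\chi_{G'_k},h_k\chi_{G'_k}$. Fix small open balls $D_k$ with disjoint closures in $\Omega$. Since $\Omega$ is connected and $d\ge2$, compactly supported diffeomorphisms act transitively on tuples of distinct points of any given length. Each ball can first be shrunk towards its centre by a diffeomorphism supported near it. Hence some compactly supported diffeomorphism $\psi$ maps every $G'_k$ into $D_k$. Step 2 applies with $O_k=\psi^{-1}(D_k)$.

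\textbf{Step 4:} \emph{Conclusion.} If $K$ has finite rank, then $P_nKP_n\to K$ in norm. So we fix $P=P_n$ and show that $PKP=[M]$ lies in $\mathcal L$. By Step 3, $\mathcal L$ contains $P$, and $[M]$ for every nonnegative diagonal $M$. It also contains $PBP=\sum_kPg_k\otimes Ph_k$ for every $B$ as in Step 3.

Under (Deg), Theorem \ref{WL} leaves only the case $M=\mathrm{Id}+sE_{kl}$ with $|k-l|=1$. Let $I'$ be the half of $I_l$ adjacent to $I_k$, and let $I''$ be the other half. Take
$$g_k=e_k,\quad h_k=e_k+2s\chi_{I'}e_l,\qquad g_l=h_l=2\chi_{I''}e_l,\qquad g_j=h_j=e_j\ \ (j\ne k,l).$$
Then $PBP=[M]$.

Under (Mult), let $p$ be the number of sets in the partition. Choose disjoint sets $G_1,\dots,G_p$ with $|G_i\cap I_j|=|I_j|/p$ for all $i,j$. Take
$$g_i=p\,\chi_{G_i}e_i,\qquad h_i=p\,\chi_{G_i}\sum_jm_{ij}e_j.$$
Again $PBP=[M]$.
\end{proof}

\end{document}
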